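# A Newton method for the unregularized minimum effort problem for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal control of the wave equation with $L^\infty$ control costs, both with a regularization parameter $\beta>0$ and without regularization ($\beta=0$). A damped Newton method for the tracking residual, with one linear system per step, is shown to converge from every starting point and in every space dimension. For $\beta>0$ the convergence is superlinear. The main result assumes that the closure of the control region lies in the observation region, or that the domain is smooth and fully observed. Then, for each $\beta\ge0$ and almost every desired state in the sense of prevalence, the method has q-order at least $1+\nu$, where the small number $\nu>0$ depends only on the dimension. This includes the unregularized problem, and nothing is assumed about the structure of the solution.

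**Keywords** Minimum effort control · wave equation · bang-bang control · semi-smooth Newton methods · prevalence

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with nonempty open subsets $\omega_c$ and $\omega_o$. For $T>0$ let $Q$, $Q_c$, $Q_o$ be the products of $(0,T)$ with $\Omega$, $\omega_c$, $\omega_o$. This paper deals with the problem

$$
\begin{cases}\min\ \frac12\|y-z\|_{L^2(Q_o)}^2+\frac\alpha2\|v\|_{L^\infty(Q_c)}^2\quad\text{s.t.}\\
\Box y=\chi_{Q_c}v\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad (y,\partial_ty)(0)=y_0,\end{cases}\tag{P}
$$

where $\Box=\partial_t^2-\Delta$, $\alpha>0$, $y_0\in H_0^1(\Omega)\times L^2(\Omega)$ and $z\in L^2(Q_o)$. The control cost is neither differentiable nor strictly convex. The usual remedy is to write $v=cu$ with $|u|\le1$ and to add the term $\frac{\beta c}2\|u\|_{L^2}^2$.

This regularization was used for elliptic equations by Clason, Ito and Kunisch [3]. For the wave equation, Kröner and Kunisch [8, Theorem 5.1] proved local superlinear convergence of a semi-smooth Newton method. They require $d\le4$, a fixed $\beta>0$, and a unique solution with $c>0$. Their theorem gives no order of convergence and does not apply to (P) itself.

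More is known for related problems. Hinze and Vierling [6] and D. Wachsmuth [12] globalize the semi-smooth Newton method for strongly convex problems by a line search on the dual functional. Orders larger than one are obtained by Ulbrich [11] and in [6] under assumptions on the measure of the almost active set. For unregularized bang-bang problems, D. and G. Wachsmuth [13] prove local superlinear convergence of Newton's method and leave globalization open. They need an adjoint state of class $C^1$ whose gradient does not vanish on its zero set. This is not available for (P): the adjoint state has only energy regularity, and it vanishes together with its first derivatives at $t=T$. Domínguez Corella and G. Wachsmuth [4] show that the bang-bang property is Baire generic under linear perturbations of the cost, which is a qualitative statement.

We use the following geometric condition.

**(G)** Either (G1) $\overline{\omega_c}\subset\omega_o$, or (G2) $\omega_o=\Omega$ and $\partial\Omega$ is of class $C^\infty$.

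Our main result, Theorem 5.1, concerns a Newton method for the residual $z-y$, with arbitrary dimension and starting point.

1. For all data and all $\beta\ge0$ the method converges. For $\beta>0$ it converges q-superlinearly.
2. Under (G), for every $\beta\ge0$ and almost every $z$, it has q-order at least $1+\nu(d)>1$.

The first statement removes the restrictions of [8], and for $\beta>0$ it adapts the approach of [6, 12]. The second is the main contribution, in particular for $\beta=0$. It rests on Theorem 4.1: under (G) and for almost every $z$, the distribution function of the optimal adjoint state, regarded as a bilinear form on the energy space, is differentiable at the switching level. The exponent $\nu$ is very small and has not been optimized. Discretization is not treated.

Random perturbations are known to make occupation measures regular; see Galeati and Gubinelli [5] for prevalence results. Here the optimal control reacts to the perturbation and could cancel it. We show that the reaction to a localized perturbation is too weak for this. We then average over one random coefficient at a time, an idea familiar from Wegner's estimate [14] and from the method of exchangeable pairs [1].

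Section 2 fixes the setting, and Section 3 treats the dual problem. Section 4 analyzes the adjoint state, and Section 5 the Newton method. A boundary estimate is proved in the appendix.

## 2 Preliminaries

We set $n=d+1$ and $q=2n/(n-2)\in(2,\infty]$, so that $1/q'=1/2+1/n$. The norm and inner product of $H=L^2(Q_o)$ carry no index. The letter $C$ stands for constants that may change from line to line.

Subtracting the uncontrolled state from $z$, we assume $y_0=0$. Let $S\colon L^2(Q_c)\to H$ map $v$ to $y|_{Q_o}$. For $\xi\in H$ let $p=P\xi$ solve
$$\Box p=\chi_{Q_o}\xi,\qquad p|_{(0,T)\times\partial\Omega}=0,\qquad p(T)=\partial_tp(T)=0 .$$
Then $S^*\xi=P\xi|_{Q_c}$.

In case (G2) put $\rho(t,x)=\min\{(T-t)_+,\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\}$. Otherwise put $\rho=(T-t)_+$. Let $V$ consist of those $h\in H^1(Q)\cap L^2(0,T;H_0^1(\Omega))$ for which
$$\|h\|_V=\|\nabla_{t,x}h\|_{L^\infty(0,T;L^2(\Omega))}+\|\rho^{-5/4}h\|_{L^2(Q)}<\infty .$$
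Sobolev's embedding, applied in space only if $d=1$, gives $V\hookrightarrow L^q(Q)$. If $\theta$ is Lipschitz continuous and $\theta(0)=0$, then $\|\theta(h)\|_V\le\operatorname{Lip}(\theta)\|h\|_V$.

**Lemma 2.1** *The operator $P\colon H\to V$ is bounded. In particular, $\|Sv\|\le C\|v\|_{L^{q'}(Q_c)}$.*

The proof is given in Section 6.

**Definition 2.1** (Hunt, Sauer and Yorke [7]) A Borel set $\mathcal Z\subset H$ is *prevalent* if there is a random element $\eta$ of $H$ with compactly supported law such that $\mathbb P(z_0+\eta\in\mathcal Z)=1$ for every $z_0\in H$. A property that holds on a prevalent set is said to hold for *almost every* $z$.

Prevalent sets are dense, and their translates are prevalent. In finite dimensions they are the sets of full Lebesgue measure.

## 3 The minimum effort problem and its dual

For $\beta\ge0$ consider
$$\min_{c\ge0,\ |u|\le1}\ J_\beta(u,c)=\tfrac12\|cSu-z\|^2+\tfrac{\beta c}2\|u\|_{L^2(Q_c)}^2+\tfrac\alpha2c^2.\tag{P$_\beta$}$$
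For $\beta>0$ this is the regularized problem of [8]. For $\beta=0$ it is (P) with $v=cu$.

Let $|s|_\beta=\max_{|u|\le1}(su-\beta u^2/2)$. For $\beta>0$ its derivative is $\operatorname{sgn}_\beta s=\max\{-1,\min\{1,s/\beta\}\}$. We put $\operatorname{sgn}_0=\operatorname{sgn}$, with $\operatorname{sgn}0=0$, and define
$$\Psi_\beta(\xi)=\int_{Q_c}|P\xi|_\beta,\qquad \Phi_\beta(\xi)=\tfrac12\|\xi-z\|^2+\tfrac1{2\alpha}\Psi_\beta(\xi)^2,$$
$$F_\beta(\xi)=\xi-z+\tfrac1\alpha\Psi_\beta(\xi)\,S\operatorname{sgn}_\beta(P\xi).$$
The subgradients of $\Phi_\beta$ at $\xi$ are the elements $\xi-z+\alpha^{-1}\Psi_\beta(\xi)Su$ with $u\in\partial|\cdot|_\beta(P\xi)$ a.e. Thus $F_\beta(\xi)$ is a subgradient, and it is the gradient if $\beta>0$.

The functional $\Phi_\beta$ is strongly convex with modulus one. Its minimizer $\xi_\beta=\xi_\beta(z)$ is a nonexpansive function of $z$ and satisfies
$$\|\xi-\xi_\beta\|\le\|f\|\quad\text{for all }f\in\partial\Phi_\beta(\xi).\tag{3.1}$$
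In particular $\|\xi_\beta\|\le\|z\|$. We write $p_\beta=P\xi_\beta$ and $c_\beta=\Psi_\beta(\xi_\beta)/\alpha$, and we choose $u_\beta\in\partial|\cdot|_\beta(p_\beta)$ with $\xi_\beta=z-c_\beta Su_\beta$.

**Lemma 3.1** *The pair $(u_\beta,c_\beta)$ solves $(P_\beta)$. If $\beta>0$, or if $p_\beta\ne0$ a.e. in $Q_c$, then every solution satisfies $c=c_\beta$ and $cu=c_\beta u_\beta$.*

*Proof* For feasible $(u,c)$, expanding the squares gives
$$J_\beta(u,c)+\Phi_\beta(\xi_\beta)-\tfrac12\|z\|^2=\tfrac12\|cSu-z+\xi_\beta\|^2+\tfrac\alpha2(c-c_\beta)^2+c\int_{Q_c}\Big(|p_\beta|_\beta+\tfrac\beta2u^2-p_\beta u\Big).$$
All three terms are nonnegative and vanish at $(u_\beta,c_\beta)$. The integrand vanishes exactly where $u\in\partial|\cdot|_\beta(p_\beta)$. ∎

For $0\le b'\le b$ we have $0\le|s|_{b'}-|s|_b\le(b-b')/2$. Together with strong convexity this yields
$$0\le\Phi_{b'}(\xi)-\Phi_b(\xi)\le C(b-b')\|\xi\|,\qquad\|\xi_b-\xi_0\|\le C\sqrt b.\tag{3.2}$$

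From now on $\pi(z)$ denotes one of the two switching functions $p_\beta(z)\pm\beta$, with the sign fixed. The next lemma bounds the reaction of the control to a localized perturbation.

**Lemma 3.2** *Let $\psi$ be smooth with compact support in $[0,T)\times\omega_o$, and let $|\psi|\le A\le1$. Then $\pi(z+\Box\psi)=\pi(z)+\psi+w$, where*
$$\|w\|_V\le C\big(|E|+\|\psi\|_{L^1(Q)}\big)^{1/q'},\qquad E=Q_c\cap\operatorname{supp}\psi\cap\{|\pi(z)|\le A\}.$$
*The constant may depend on $\alpha$, $\beta$ and a bound for $\|z\|$.*

*Proof* Put $\hat\xi=\xi_\beta+\Box\psi$, so that $P\hat\xi=p_\beta+\psi$. The number $\hat c=\Psi_\beta(\hat\xi)/\alpha$ satisfies $|\hat c-c_\beta|\le\|\psi\|_{L^1}/\alpha$.

Choose $\hat u\in\partial|\cdot|_\beta(p_\beta+\psi)$. If $\beta=0$, we can take $\hat u=u_\beta$ outside $E$, and then $\|\hat u-u_\beta\|_{L^{q'}}\le2|E|^{1/q'}$. If $\beta>0$, this norm is at most $\beta^{-1}\|\psi\|_{L^1}^{1/q'}$.

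The element $c_\beta S(\hat u-u_\beta)+(\hat c-c_\beta)S\hat u$ is a subgradient at $\hat\xi$ of the dual functional with desired state $z+\Box\psi$. Since $w=P(\xi_\beta(z+\Box\psi)-\hat\xi)$, the claim follows from (3.1) and Lemma 2.1. ∎

## 4 The adjoint state for almost every desired state

Condition (G) is assumed throughout this section. For $0<|a|\le1$ define a bilinear form on $V$ by
$$B_a(h,\varphi)=\frac1{|a|}\int_{Q_c\cap\{0\le\pi/a\le1\}}h\varphi .$$

**Definition 4.1** The function $\pi$ is *$\kappa$-regular* if there are a bounded bilinear form $B_0$ on $V$ and a constant $K$ such that $\|B_a-B_0\|\le K|a|^\kappa$ for $0<|a|\le1$.

For a smooth $\pi$ with a nondegenerate zero set, $B_0$ corresponds to the surface integral of $h\varphi/|\nabla\pi|$. The definition itself requires no smoothness. We fix
$$\delta=\frac1{20n},\qquad\mu=\frac\delta{3n},\qquad\kappa=\frac{\mu\delta}{1600\,n}.$$

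**Theorem 4.1** *Assume (G), and let $\alpha>0$ and $\beta\ge0$. For almost every $z\in H$ both functions $p_\beta(z)\pm\beta$ are $\kappa$-regular.*

### 4.1 The random perturbation

Dyadic cubes in $\mathbb R^n$ are half-open, and $jU$ is the concentric dilate of $U$ by the factor $j$. Neighborhoods refer to the maximum norm. A dyadic cube $U$ of side $r\le r_0$ is *admissible* if it meets $Q_c$ and $\rho\ge r^{4/5}$ on $U$.

Since (G) holds and $\rho$ is 1-Lipschitz, we can fix a small dyadic number $r_0$, depending only on the geometry, with the following properties.

(a) If $U$ is admissible, the part of its closed $4r^{7/8}$-neighborhood with $t\ge0$ lies in $[0,T)\times\omega_o$.

(b) If $U$ is admissible, so is every dyadic cube of side at most $r/2$ that meets $7U\cap Q_c$.

(c) The maximal admissible cubes are disjoint and cover $Q_c$. On each of them $r^{-2}\le C\rho^{-5/2}$.

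For (c), note that if $r<r_0$, the parent cube contains a point with $\rho<(2r)^{4/5}$.

Fix $\phi\in C_c^\infty((-1,2))$ with $0\le\phi\le1$ and $\phi=1$ on $[0,1]$. For a cube $R$ let $\phi_R$ be the rescaled tensor product, which equals one on $R$ and is supported in $3R$. For each dyadic $r\le r_0$ we use two families of functions.

* The *cube functions* are $r^{2+\mu}\phi_U$, where $U$ is admissible with side $r$.
* The *slab functions* are $r^{2-2\delta}\phi_R\,\phi\big(r^{-1-2\delta}(t-x_1)-j\big)$, $j\in\mathbb Z$. Here $R$ is any dyadic cube of side $L\in[r^{1-5\delta},2r^{1-5\delta})$ that contains an admissible cube of side $r$.

By (a), their restrictions to $t\ge0$ have compact support in $[0,T)\times\omega_o$. A cube function satisfies $|\Box\psi|\le Cr^\mu$. Since $\Box$ annihilates functions of $t-x_1$, a slab function satisfies
$$|\Box\psi|\le Cr^{2-2\delta}\big(L^{-2}+L^{-1}r^{-1-2\delta}\big)\le Cr^\delta .$$
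For fixed $r$ the supports have bounded overlap. Let $\zeta_\psi$ be independent random variables with density $(1-|s|)_+$, and put
$$\eta=\sum_\psi\zeta_\psi\,\Box\psi .$$
The series converges uniformly in $(t,x)$ and in the coefficients. Hence $\eta$ has a compactly supported law.

Fix $z_0\in H$, let $\pi=\pi(z_0+\eta)$, and write
$$N(a,W)=\big|W\cap Q_c\cap\{|\pi|\le a\}\big| .$$
The norm of $L^k(\mathbb P)$ is denoted by $\|\cdot\|_k$. Until the end of the proof of Theorem 4.1, constants are deterministic. They may depend on $z_0,\alpha,\beta,k$, but not on cubes or levels.

### 4.2 Estimates for the sublevel sets

The slab functions prevent $\pi$ from being flat on a cube.

**Lemma 4.1** *For every admissible cube $U$ of side $r$,*
$$\mathbb P\big(N(r^{2-\delta},U)>Cr^{n+\delta}\big)\le Cr^{-2}\exp(-r^{-\delta}).$$

*Proof* Put $b=r^{2-\delta}$. Let $f$ be the random combination of the slab functions belonging to $r$ and to the cube $R\supset U$. We condition on all other coefficients, so that $\pi^0=\pi(z_0+\eta-\Box f)$ is fixed. By Lemma 3.2,
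$$\pi=\pi^0+f+w,\qquad\|w\|_V^2\le CL^{n+2}\le Cr^{n+3/2}.$$
The mean $w_U$ of $w$ over $U$ thus satisfies $|w_U|\le C$. As $U$ lies in a time interval of length $r$, Poincaré's inequality gives $\int_U|w-w_U|^2\le Cr^3\|w\|_V^2$. So the subset of $U$ where $|w-w_U|>b$ has measure at most $Cr^{n+1/2}$. It follows that
$$N(b,U)\le Cr^{n+1/2}+\max_{\sigma\in b\mathbb Z,\ |\sigma|\le C}\big|U\cap\{|\pi^0+f+\sigma|\le3b\}\big| .$$

Fix $\sigma$. Let $Y_j$ be the measure of the part of the last set in the slab $j\le r^{-1-2\delta}(t-x_1)<j+1$. Then $0\le Y_j\le\bar Y:=Cr^{n+2\delta}$.

Condition also on the coefficients with odd $j$. For even $j$ the variable $Y_j$ then depends only on the $j$-th coefficient, so these variables are independent. A given point of such a slab belongs to the set with probability at most $6b/r^{2-2\delta}=6r^\delta$. Using $e^s\le1+2s$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\sum_{j\text{ even}}Y_j/\bar Y\Big)\le\exp(12r^{n+\delta}/\bar Y)\le\exp(Cr^{-\delta}).$$
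By Markov's inequality, $\sum_{j\text{ even}}Y_j\le Cr^{n+\delta}$ except with probability at most $\exp(-r^{-\delta})$. The odd slabs are treated in the same way, and there are at most $Cr^{-2}$ values of $\sigma$. ∎

The cube functions allow us to pass from one level to a much smaller one. For $a>0$ let $\ell=\ell(a)$ be the smallest dyadic number with $\ell^{2+2\mu}\ge a$. Put $\varepsilon=\ell^\mu$ and $A=A(a)=\ell^{2+\mu}$. Then
$$\varepsilon A/8\le a\le\varepsilon A .$$
Let $\Theta_a$ be the set of functions on $\mathbb R$ with support in $[-a,a]$ and Lipschitz constant at most $a^{-2}$. These satisfy $|\theta|\le1/a$. An example is $\bar\theta_a(s)=a^{-1}(1-|s|/a)_+$.

**Lemma 4.2** *Let $U$ be admissible with side $r\ge2\ell(a)$. Let $W\subset5U$ be a union of dyadic cubes of side $\ell$, with $\ell$-neighborhood $W^+$. For $\theta\in\Theta_a$ and even $k\ge2$, the variable $Z=\int_{W\cap Q_c}\theta(\pi)$ satisfies*
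$$\|Z\|_k\le C\iota\big(A^{-1}\|N(3A,W^+)\|_k+r^{n-2+\delta/2}\big).$$
*Here $\iota=\varepsilon^{1/2}$ if $\int\theta=0$, and $\iota=1$ otherwise.*

*Proof* We may assume that $\ell$ is small, since otherwise $|Z|\le|Q|/a$ suffices. Let $R_i$ be the cubes of $W$ that meet $Q_c$. They are admissible by (b). Put
$$m_i=N(3A,3R_i)+A\ell^n,\qquad K=A^{-1}\sum_im_i+r^{n-2+\delta/2}.$$
By bounded overlap it is enough to prove $\|Z\|_k\le C\iota\|K\|_k$.

Let $\mathcal G$ be the event that $m_i\le C\ell^{n+\delta}$ for all $i$. As $3A\le\ell^{2-\delta}$, Lemma 4.1 and (b) give
$$\mathbb P(\mathcal G^c)\le C\ell^{-n-2}\exp(-\ell^{-\delta}).\tag{4.1}$$

*Step 1: resampling.* Replace the coefficient $\zeta_i$ of the cube function $A\phi_{R_i}$ by an independent copy $\zeta_i'$. Denote the resulting switching function by $\pi_i$, and put
$$X_i=\int_{R_i\cap Q_c}\theta(\pi_i),\qquad Z_i=\int_{W\cap Q_c}\theta(\pi_i).$$
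Since $\pi_i$ and $\pi$ have the same law,
$$\mathbb EZ^k=\sum_i\mathbb E\big[X_iZ_i^{k-1}\big].\tag{4.2}$$
Lemma 3.2 gives
$$\pi_i=\pi+A(\zeta_i'-\zeta_i)\phi_{R_i}+w_i,\qquad\|w_i\|_{L^q}\le Cm_i^{1/q'}.$$

Until Step 4 we work on $\mathcal G$, which does not depend on $\zeta_i'$. There $m_i^{2/n}\le C\ell^2\varepsilon^6\le C\varepsilon^4a$. For $q<\infty$, the set $E_i=\{|w_i|>\varepsilon^2a\}$ therefore satisfies
$$|E_i|\le m_i\Big(\frac{Cm_i^{2/n}}{\varepsilon^2a}\Big)^q\le C\varepsilon^2m_i.\tag{4.3}$$
For $q=\infty$ we have $n=2$ and $\|w_i\|_{L^\infty}\le C\varepsilon^4a$, so $E_i$ is a null set.

*Step 2: the resampled cube.* Let $\mathbb E'$ denote integration over $\zeta_i'$, and put
$$Y_i=\int_{R_i\cap Q_c}\theta\big(\pi+A(\zeta_i'-\zeta_i)\big).$$
Outside $E_i$, the integrands of $X_i$ and $Y_i$ differ by at most $\varepsilon^2/a$, and both vanish where $|\pi|>3A$. With (4.3) this gives
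$$|X_i-Y_i|\le C\varepsilon^2m_i/a\le C\varepsilon m_i/A .$$
The density of $A\zeta_i'$ is bounded by $A^{-1}$ and has Lipschitz constant $A^{-2}$. Hence $\mathbb E'|Y_i|\le Cm_i/A$. If $\int\theta=0$, then also $|\mathbb E'Y_i|\le Cam_i/A^2\le C\varepsilon m_i/A$. Consequently
$$\sum_i\mathbb E'|X_i|\le CK,\qquad\sum_i|\mathbb E'X_i|\le C\iota^2K.\tag{4.4}$$

*Step 3: the change of $Z$.* The set $3R_i\cup E_i$ contributes at most $Cm_i/a$ to $|Z_i-Z|$. Since $3\mu\le\delta/2$, we have $m_i/a\le C\varepsilon\ell^{n-2+\delta-3\mu}\le C\varepsilon K$.

Elsewhere the integrands differ by at most $\varepsilon^2/a$, and only where $|\pi|\le2a$. This part contributes at most $\varepsilon^2a^{-1}\sum_jm_j\le8\varepsilon K$. Thus
$$|Z_i-Z|\le C\varepsilon K.\tag{4.5}$$

*Step 4: moments.* Write $Z_i^{k-1}=Z^{k-1}+(Z_i^{k-1}-Z^{k-1})$ in (4.2). By (4.4) and (4.5),
$$\mathbb EZ^k\le C\iota^2\,\mathbb E\big[K|Z|^{k-1}\big]+C\varepsilon\,\mathbb E\big[K^2(|Z|+\varepsilon K)^{k-2}\big]+(|Q|/a)^k\,\mathbb P(\mathcal G^c).$$
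Put $\sigma=\iota\|K\|_k\ge\varepsilon\ell^n$. By (4.1) the last term is at most $C\sigma^k$. Hölder's inequality and $\varepsilon\le\iota^2\le1$ now give $\|Z\|_k^k\le C\sigma(\|Z\|_k+\sigma)^{k-1}$. This implies $\|Z\|_k\le C\sigma$. ∎

**Lemma 4.3** *Let $U$ be admissible with side $r$, let $a>0$, and put $\Lambda=2+|\log a|$. For even $k\ge2$,*
$$\|N(a,U)\|_k\le C\Lambda^Ca\,r^{n-2+\delta/2}.\tag{4.6}$$
*If moreover $r\ge2\ell(a)$, $\theta\in\Theta_a$ and $\int\theta=0$, then*
$$\mathbb E\Big|\int_{U\cap Q_c}\theta(\pi)\Big|\le Ca^{\mu/5}.\tag{4.7}$$

*Proof* Set $a_0=2a$, $a_{j+1}=6A(a_j)$ and $\ell_j=\ell(a_j)$. Let $J$ be the first index with $\ell_J>r/2$. For $j<J$ we have $\ell_{j+1}\ge2\ell_j$ and $a_{j+1}\ge a_j^{(2+\mu)/(2+2\mu)}$. Hence $\sum_{j<J}\ell_j\le r$ and $J\le C\log\Lambda$.

Let $U_0=U$. Let $W_j$ be the union of the dyadic cubes of side $\ell_j$ that meet $U_j$, and let $U_{j+1}=W_j^+$. All these sets lie in $5U$. Lemma 4.2 with $\theta=\bar\theta_{a_j}$ gives
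$$\frac{\|N(a_j/2,U_j)\|_k}{a_j}\le C\Big(\frac{\|N(a_{j+1}/2,U_{j+1})\|_k}{a_{j+1}}+r^{n-2+\delta/2}\Big),\qquad j<J.$$

At the last index we have $\|N(a_J/2,5U)\|_k\le Ca_Jr^{n-2+\delta/2}$. If $a_J/2\ge(r/2)^{2-\delta}$, this follows from $N\le|5U|$. Otherwise it follows from $a_J>(r/2)^{2+2\mu}$ and Lemma 4.1, applied to the cubes of side $r/2$ that meet $5U\cap Q_c$. Since $C^J\le\Lambda^C$, we obtain (4.6).

For (4.7), apply Lemma 4.2 with $W=U$, and bound $N(3A,W^+)$ by (4.6) on cubes of side $r/2$. The result is $C\Lambda^C\varepsilon^{1/2}\le Ca^{\mu/5}$. ∎

### 4.3 Proof of Theorem 4.1

Write $B[\theta](h,\varphi)=\int_{Q_c}\theta(\pi)h\varphi$, and let $a>0$ be small.

*Step 1: a trace inequality.* The argument of this step is classical, cf. [10]. Let $\mathfrak m$ be the measure $W\mapsto N(a,W)/a$, and let
$$\Xi=\sup_{U\text{ admissible}}\mathfrak m(U)\,r^{-(n-2+\delta/4)} .$$
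There are at most $Cr^{-n}$ admissible cubes of side $r$. Summing the $k$-th powers of (4.6) with $k>4n/\delta$ yields $\mathbb E\,\Xi\le C\Lambda^C$.

Let $U$ be admissible and $h\in V$. Let $h_j$ be obtained by averaging $h$ over the dyadic subcubes of side $2^{-j}r$. Each subcube is admissible or has $\mathfrak m$-measure zero. Hence Poincaré's inequality gives
$$\int_U|h_{j+1}-h_j|^2d\mathfrak m\le C\Xi(2^{-j}r)^{-2+\delta/4}\int_U|h_{j+1}-h_j|^2\le C\Xi(2^{-j}r)^{\delta/4}\int_U|\nabla_{t,x}h|^2 .$$
Since $\mathfrak m$ has a bounded density, $h_j\to h$ in $L^2(U,\mathfrak m)$. Summing the norms, we find
$$\int_U|h-h_U|^2d\mathfrak m\le C\Xi r^{\delta/4}\int_U|\nabla_{t,x}h|^2.\tag{4.8}$$
If $U$ is maximal, then (c) bounds the contribution of the mean, and
$$\int_Uh^2d\mathfrak m\le C\Xi r^{\delta/4}\int_U\big(|\nabla_{t,x}h|^2+\rho^{-5/2}h^2\big).\tag{4.9}$$
Thus $\int h^2d\mathfrak m\le C\Xi\|h\|_V^2$. In particular, $\mathbb E\|B[\bar\theta_a]\|\le C\Lambda^C$.

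*Step 2: cancellation.* Let $\theta\in\Theta_a$ with $\int\theta=0$, and let $\|h\|_V,\|\varphi\|_V\le1$. Note that $|\theta(\pi)|$ is dominated on $Q_c$ by the density of $\mathfrak m$. Choose a dyadic $r_1$ comparable to $a^{\mu/(20n)}$. For small $a$ we have $2\ell(a)\le r_1\le r_0$.

By (4.9), the maximal cubes of side less than $r_1$ contribute at most $C\Xi r_1^{\delta/4}$ to $|B[\theta](h,\varphi)|$. The rest of $Q_c$ is covered by the admissible cubes of side $r_1$. On these we replace $h$ and $\varphi$ by their means, which are bounded by $Cr_1^{-n/2}$. By (4.8) and the Cauchy–Schwarz inequality, the total error is at most $C\Xi r_1^{\delta/8}$. Hence
$$\|B[\theta]\|\le C\Xi r_1^{\delta/8}+Cr_1^{-n}\sum_{U\text{ admissible of side }r_1}\Big|\int_{U\cap Q_c}\theta(\pi)\Big| .$$
With (4.7) it follows that
$$\mathbb E\|B[\theta]\|\le C\big(\Lambda^Cr_1^{\delta/8}+r_1^{-2n}a^{\mu/5}\big)\le Ca^{8\kappa}.\tag{4.10}$$

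*Step 3: characteristic functions.* Put $m=\lceil a^{-2\kappa}\rceil$ and $\theta_j(s)=\bar\theta_{a/m}(s-ja/m)$ for $|j|<m$. Then (4.10) applies to $(\theta_j-\bar\theta_a)/(2m^2)$.

Let $a/8\le|a'|\le a/2$. The characteristic function of the closed interval between $0$ and $a'$ lies between two sums of the functions $(a/m)\theta_j$. Each sum has $m|a'|/a+O(1)$ terms. Comparing the quadratic forms and polarizing, we get
$$D_a:=\sup_{a/8\le|a'|\le a/2}\|B_{a'}-B[\bar\theta_a]\|\le\frac Cm\Big(\|B[\bar\theta_a]\|+\sum_j\|B[\theta_j-\bar\theta_a]\|\Big).$$
The right-hand side has expectation at most $C(\Lambda^C/m+m^2a^{8\kappa})\le Ca^{3\kappa/2}$. Therefore the sum of $a^{-\kappa}D_a$ over small dyadic $a$ is finite almost surely.

The ranges of $a'$ for consecutive dyadic $a$ overlap. Hence, almost surely, $B_{a'}$ converges to some $B_0$ as $a'\to0$, with error $O(|a'|^\kappa)$. For $|a'|$ bounded away from zero the required estimate is trivial.

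Finally, $\kappa$-regularity is equivalent to the existence of an integer $K$ with $\|B_a-B_{a'}\|\le K|a|^\kappa$ for all rational $0<|a'|\le|a|\le1$. These norms can be computed on a countable $L^2$-dense subset of the unit ball of $V$. So the regular desired states form a Borel set, and this set is prevalent. ∎

**Corollary 4.1** *If (G) holds and $\pi$ is $\kappa$-regular, then $|Q_c\cap\{|\pi|\le a\}|\le Ca^{1/3}$ for $0<a\le1$. In particular, under (G), for almost every $z$ problem (P) has the unique optimal control $c_0\operatorname{sgn}p_0$, and $p_0\ne0$ a.e. in $Q_c$.*

*Proof* The function $h=\min\{T-t,\operatorname{dist}(x,\partial\Omega)\}$ belongs to $V$, and $|Q_c\cap\{h\le\sigma\}|\le C\sigma$ by (G). Since $B_{\pm a}(h,h)\le C$, the measure in question is at most $C(\sigma+a/\sigma^2)$. Take $\sigma=a^{1/3}$, and use Theorem 4.1 and Lemma 3.1. ∎

## 5 Semi-smooth Newton method

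Let $\lambda=1/(n+4)$ and $\nu=\lambda\kappa/3$. The method regularizes the equation with a parameter $b_k$, and it uses a possibly larger width $\gamma_k$ for the inactive set. Smoothing the derivative more than the residual is in the spirit of Chen, Qi and Sun [2].

**Algorithm 5.1** Given $\beta\ge0$, choose $\xi^0\in H$ and $b_{-1}>0$. For $k=0,1,\dots$:

1. Stop if $F_\beta(\xi^k)=0$.
2. Let $b_k$ be the first of the numbers $b=\max\{\beta,2^{-j}b_{k-1}\}$, $j=0,1,\dots$, for which $b=\beta$ or $b\le\|F_b(\xi^k)\|^4$.
3. Set
$$r_k=\|F_{b_k}(\xi^k)\|,\qquad\gamma_k=\max\{b_k,r_k^\lambda\},\qquad p^k=P\xi^k,$$
$$c^k=\Psi_{b_k}(\xi^k)/\alpha,\qquad u^k=\operatorname{sgn}_{b_k}p^k,\qquad I_k=Q_c\cap\{|p^k|\le\gamma_k\}.$$
4. Solve $M_ks^k=-F_{b_k}(\xi^k)$, where
$$M_ks=s+\frac1\alpha(Su^k,s)\,Su^k+\frac{c^k}{\gamma_k}S(\chi_{I_k}Ps).$$
5. Set $\xi^{k+1}=\xi^k+t_ks^k$ with the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that
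$$\Phi_{b_k}(\xi^k+t_ks^k)\le\Phi_{b_k}(\xi^k)+\tfrac14t_k\big(F_{b_k}(\xi^k),s^k\big).$$

Step 2 terminates with $b_k>0$. For $\beta=0$ this holds because $F_b(\xi^k)\to F_0(\xi^k)\ne0$ as $b\to0$. The operator $M_k$ is bounded and self-adjoint with $M_k\ge\mathrm{id}$, so Steps 4 and 5 are well defined.

If the algorithm stops, then $\xi^k=\xi_\beta$. We assume from now on that it does not stop, and write $e^k=\xi^k-\xi_\beta$.

**Lemma 5.1** *We have $e^k\to0$ and $b_k\to\beta$. If $\beta>0$, then $b_k=\gamma_k=\beta$ for large $k$.*

*Proof* Put $f_k=\Phi_{b_k}(\xi^k)$. Step 5 gives $\|\xi^{k+1}\|\le C(1+f_k)$. By (3.2),
$$f_{k+1}\le f_k-\tfrac14t_k\|s^k\|^2+C(b_k-b_{k+1})(1+f_k).$$
The sequence $(b_k)_{k\ge0}$ is nonincreasing. Hence $f_k$ converges, the iterates are bounded, and $\sum t_k\|s^k\|^2<\infty$.

Suppose $\lim b_k>0$. Then the $M_k$ are uniformly bounded, and the $F_{b_k}$ are uniformly Lipschitz on bounded sets. So $t_k$ is bounded away from zero, and $r_k\le C\|s^k\|\to0$. Steps 2 and 3 force $b_k=\gamma_k=\beta$ for large $k$, and (3.1) gives $e^k\to0$.

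Suppose $\lim b_k=0$. Then $\beta=0$, and for infinitely many $k$ the value $2b_k$ is rejected in Step 2. For these $k$, (3.1) and (3.2) give $\|e^k\|\le(2b_k)^{1/4}+C\sqrt{b_k}$. Therefore $\lim f_k=\Phi_0(\xi_0)$. By (3.2) we get $\Phi_0(\xi^k)\to\Phi_0(\xi_0)$, and strong convexity yields $e^k\to0$. ∎

The transition to full steps follows a standard pattern, cf. [12].

**Lemma 5.2** *Suppose that $\varepsilon_k\to0$ and that, for large $k$,*
$$\|F_{b_k}(\xi_\beta+te^k)-tM_ke^k\|\le\varepsilon_k\|e^k\|\quad\text{for }0\le t\le1,\tag{5.1}$$
$$\|F_{b_k}(\xi_\beta+e)\|\le C\|e^k\|\quad\text{for }\|e\|\le\|e^k\|.\tag{5.2}$$
*Then $t_k=1$ and $\|e^{k+1}\|\le\varepsilon_k\|e^k\|$ for large $k$.*

*Proof* From (5.1) with $t=1$ and $\|M_k^{-1}\|\le1$ we get $\|e^k+s^k\|\le\varepsilon_k\|e^k\|$. Put $\sigma_k=(M_ke^k,e^k)\ge\|e^k\|^2$. Integrating (5.1) and (5.2) along segments gives
$$\Phi_{b_k}(\xi^k)-\Phi_{b_k}(\xi_\beta)=\big(\tfrac12+o(1)\big)\sigma_k,\qquad\Phi_{b_k}(\xi^k+s^k)-\Phi_{b_k}(\xi_\beta)=o(\sigma_k).$$
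Moreover, $(F_{b_k}(\xi^k),s^k)=-(1+o(1))\sigma_k$. So the full step is accepted for large $k$. ∎

For $\beta=0$ we have to linearize the sign function. Regularity concerns only constant shifts of the adjoint state. The next lemma extends it to all increments in $V$, which may be unbounded.

**Lemma 5.3** *Assume (G), let $p=p_0$ be $\kappa$-regular, and fix $C_0\ge1$. Let $\tau>0$ be small, and let*
$$\|h\|_V\le\tau,\qquad0\le b\le\tau^4,\qquad\gamma=(\tau/C_0)^\lambda,\qquad\|\varphi\|_V\le1 .$$
*Then*
$$\Big|\int_{Q_c}\big(\operatorname{sgn}_b(p+h)-\operatorname{sgn}p\big)\varphi-2B_0(h,\varphi)\Big|\le C\tau^{1+\nu},\tag{5.3}$$
$$\Big|\frac1\gamma\int_{Q_c\cap\{|p+h|\le\gamma\}}\varphi^2-2B_0(\varphi,\varphi)\Big|\le C\tau^\nu.\tag{5.4}$$

*Proof* We use $V\hookrightarrow L^{2+4/n}(Q)$ and the fact that $p\ne0$ a.e. in $Q_c$. In (5.3) we may assume $\varphi\ge0$, by splitting $\varphi$ into its positive and negative parts. As a limit of the $B_a$, the form $B_0$ is nonnegative on pairs of nonnegative functions.

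Put $A=\tau^\lambda$, $\varepsilon=\tau^\nu=A^{\kappa/3}$ and $a_j=\tau^3(1+\varepsilon)^j$. Choose $J$ with $a_J\le A<a_{J+1}$. For $1\le j\le J$ let $\vartheta_j$ be the piecewise linear hat function with support $[a_{j-1},a_{j+1}]$ and $\vartheta_j(a_j)=1$. The functions $h_j^\pm=\vartheta_j(\pm h)$ satisfy
$$\|h_j^\pm\|_V\le C\tau/(\varepsilon a_j).$$
Their sum is at most one, and it equals one where $a_1\le|h|\le a_J$. Write $D=\operatorname{sgn}_b(p+h)-\operatorname{sgn}p$.

*Very small and large values of $h$.* Where $|h|<a_1$, we have $D=0$ unless $|p|\le2a_1$. Since $B_{\pm2a_1}(\varphi,\varphi)\le C$, this region contributes at most $C\tau^{3/2}$ to $\int_{Q_c}|D|\varphi$. By Hölder's and Chebyshev's inequalities, the region $|h|>a_J$ contributes at most $C(\tau/A)^{1+4/n}=C\tau^{1+3/n}$.

*Intermediate values.* We have $b\le\varepsilon a_{-1}$. Hence, almost everywhere on $Q_c\cap\{h_j^\pm>0\}$,
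$$2\chi_{\{0\le\mp p\le a_{j-2}\}}\le\pm D\le2\chi_{\{0\le\mp p\le a_{j+2}\}}.$$
Multiply by $h_j^\pm\varphi$, integrate, and use regularity. This gives
$$\Big|\int_{Q_c}Dh_j^\pm\varphi\mp2a_jB_0(h_j^\pm,\varphi)\Big|\le C\varepsilon a_jB_0(h_j^\pm,\varphi)+Ca_j^\kappa\tau/\varepsilon .$$
We have $\sum_ja_j(h_j^++h_j^-)\le|h|$ and $\sum_ja_j^\kappa\le CA^\kappa/\varepsilon=C\varepsilon^2$. So the right-hand sides add up to at most $C\varepsilon\tau$. This proves (5.3) with $B_0(\tilde h,\varphi)$ in place of $B_0(h,\varphi)$, where $\tilde h=\sum_ja_j(h_j^+-h_j^-)$.

*Removing the truncation.* The difference $w=h-\tilde h$ vanishes where $a_1\le|h|\le a_J$. It satisfies $|w|\le|h|$ and $\|w\|_V\le C\tau/\varepsilon$. Hence
$$\|w\|_{L^2}\le C\tau^3+C\tau(\tau/A)^{2/n}\le C\tau A^2 .$$
Comparison of $B_0$ with $B_A$ now gives
$$|B_0(w,\varphi)|\le CA^{-1}\|w\|_{L^2}+CA^\kappa\|w\|_V\le C\varepsilon\tau,$$
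and (5.3) follows.

For (5.4) let $E=\{|h|>\gamma^2\}$. Then
$$\gamma^{-1}\int_E\varphi^2\le C\gamma^{-1}(\tau/\gamma^2)^{4/n}\le C\gamma .$$
Outside $E$, the set $\{|p+h|\le\gamma\}$ lies between the two sets $\{|p|\le\gamma\pm\gamma^2\}$. By regularity, the left-hand side of (5.4) is therefore at most $C(\gamma+\gamma^\kappa)$. ∎

We can now prove the main result.

**Theorem 5.1** *Let $d\ge1$, $\alpha>0$ and $\beta\ge0$. The following statements hold for every choice of $\xi^0\in H$ and $b_{-1}>0$, unless Algorithm 5.1 stops at $\xi_\beta$ after finitely many steps.*

*(i) For every $z\in H$ the iterates converge to $\xi_\beta$. If $\beta>0$, then $t_k=1$ for large $k$, and the convergence is q-superlinear.*

*(ii) Assume (G). There is a prevalent set $\mathcal Z\subset H$, independent of $\xi^0$ and $b_{-1}$, such that for every $z\in\mathcal Z$ and all large $k$ we have $t_k=1$ and*
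$$\|\xi^{k+1}-\xi_\beta\|\le C\|\xi^k-\xi_\beta\|^{1+\nu}.$$
*Here $\nu>0$ depends only on $d$, and the case $\beta=0$ is included. For such $z$, the sequences $p^k$ in $V$, $c^k$ in $\mathbb R$, the controls $c^ku^k$ in $L^2(Q_c)$, and their states in the energy norm converge to the optimal ones with r-order at least $1+\nu$.*

*Proof* Convergence is Lemma 5.1. Under (G) let $\mathcal Z$ be the prevalent set from Theorem 4.1.

*The case $\beta>0$.* Let $k$ be so large that $b_k=\gamma_k=\beta$. Condition (5.2) holds because $F_\beta$ is locally Lipschitz and vanishes at $\xi_\beta$.

Put $h=Pe^k$. Define $\sigma=\big||p_\beta|-\beta\big|$ where this is positive, and $\sigma=2\beta$ elsewhere. For $0\le t\le1$ consider
$$R_t=\operatorname{sgn}_\beta(p_\beta+th)-\operatorname{sgn}_\beta p_\beta-\tfrac t\beta\chi_{I_k}h\quad\text{on }Q_c .$$
Inspection of the three linear pieces shows that $|R_t|\le|h|/\beta$, and that $R_t=0$ where $|h|<\sigma$. By Hölder's inequality,
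$$\|R_t\|_{L^2}\le C\|e^k\|\,\big|Q_c\cap\{|h|\ge\sigma\}\big|^{1/n}.$$
Furthermore,
$$\Psi_\beta(\xi_\beta+te^k)=\alpha c_\beta+t(Su_\beta,e^k)+O(\|e^k\|^2),\qquad|c^k-c_\beta|+\|u^k-u_\beta\|_{L^2}\le C\|e^k\| .$$
Multiplying the two expansions and using Chebyshev's inequality for $h$, we obtain (5.1) with
$$\varepsilon_k=C\Big(\|e^k\|+\big|Q_c\cap\{\sigma\le\|e^k\|^{1/2}\}\big|\Big)^{1/n}.$$
Since $\sigma>0$, we have $\varepsilon_k\to0$, and Lemma 5.2 proves (i).

For $z\in\mathcal Z$, Corollary 4.1 gives $\varepsilon_k\le C\|e^k\|^{1/(6n)}$. As $\nu\le1/(6n)$, the q-order follows. The errors of $p^k$, $c^k$, the controls and the states are all $O(\|e^k\|)$.

*The case $\beta=0$, $z\in\mathcal Z$.* By Corollary 4.1, $p_0\ne0$ a.e. in $Q_c$. Hence $F_0(\xi_0)=0$ and $u^k\to u_0$ in measure, so $r_k\to0$. In particular $\gamma_k=r_k^\lambda$ for large $k$. From (3.1), (3.2) and $b_k\le r_k^4$ we get $\|e^k\|\le Cr_k$.

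Thus Lemma 5.3 applies with $\tau=C_0r_k$, for a suitable fixed $C_0$, to all $h=Pe$ with $\|e\|\le\|e^k\|$. Define the bounded self-adjoint operators $L$ and $M$ on $H$ by
$$(Le,e')=2B_0(Pe,Pe'),\qquad Me=e+\tfrac1\alpha(Su_0,e)Su_0+c_0Le .$$
By (5.3), uniformly for $\|e\|\le\|e^k\|$,
$$S\operatorname{sgn}_{b_k}(p_0+Pe)=Su_0+Le+O(r_k^{1+\nu}).$$
The left-hand side is the gradient of $\Psi_{b_k}$ at $\xi_0+e$. Integrating it and using $|\Psi_{b_k}-\Psi_0|\le Cb_k$, we find
$$\Psi_{b_k}(\xi_0+e)=\alpha c_0+(Su_0,e)+O(r_k^2).$$
These two expansions and (5.4) yield
$$F_{b_k}(\xi_0+e)=Me+O(r_k^{1+\nu}),\qquad\|M_k-M\|\le Cr_k^\nu .$$
Taking $e=e^k$ gives $r_k\le C\|e^k\|+Cr_k^{1+\nu}$, so $r_k\le C\|e^k\|$ for large $k$. Therefore (5.1) and (5.2) hold with $\varepsilon_k=C\|e^k\|^\nu$, and Lemma 5.2 gives the q-order.

The errors of $p^k$ and $c^k$ are $O(\|e^k\|)$. For large $k$ we have $u^k=u_0$ wherever $|p_0|>2\|e^k\|^{1/2}$ and $|Pe^k|\le\|e^k\|^{1/2}$. Corollary 4.1 and Chebyshev's inequality give $\|u^k-u_0\|_{L^2}\le C\|e^k\|^{1/12}$. The energy estimate transfers this bound to the states, and the r-order follows. ∎

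*Remark 5.1* For $\beta>0$ and large $k$ the method is an undamped semi-smooth Newton iteration. It differs from the iteration of [8] in that $c$ is recomputed from the adjoint state in each step, instead of being kept as an independent unknown.

*Remark 5.2* The set $\mathcal Z$ may depend on $\alpha$ and $\beta$, and the constant in (ii) depends on $z$. Regularity does not hold for all desired states. For example, it fails for $\beta=0$ whenever $p_0$ vanishes on a subset of $Q_c$ of positive measure. For $\beta=0$ no rate is claimed if $z\notin\mathcal Z$ or if (G) is violated.

## 6 Appendix: Proof of Lemma 2.1

Let $p=P\xi$. The energy estimate [9] gives $\|\nabla_{t,x}p(t)\|_{L^2(\Omega)}\le C\|\xi\|$ for all $t$. Hence $\|p(t)\|_{L^2(\Omega)}\le C(T-t)\|\xi\|$, and
$$\int_Q(T-t)^{-5/2}p^2\le C\|\xi\|^2 .$$
It remains to treat the spatial weight in case (G2). We use a multiplier of Morawetz type. By density and Fatou's lemma we may take $\xi\in C_c^\infty(Q)$, so that $p$ is smooth.

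Let $\tau\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near the boundary. For $0<\sigma\le1$ put
$$\tau_\sigma=\tau+\sigma,\qquad m=\tfrac23\tau_\sigma^{3/2}-\sigma^{1/2}\tau,\qquad\mathcal Np=\nabla m\cdot\nabla p+\tfrac12p\,\Delta m .$$
Then $\nabla m=0$ on $\partial\Omega$. Uniformly in $\sigma$,
$$\nabla^2m=\tfrac12\tau_\sigma^{-1/2}\nabla\tau\otimes\nabla\tau+O(1),\qquad\Delta^2m=\tfrac38\tau_\sigma^{-5/2}|\nabla\tau|^4+O(\tau_\sigma^{-3/2}).$$
Integration by parts gives
$$\int_Q\xi\,\mathcal Np=\Big[\int_\Omega\partial_tp\,\mathcal Np\Big]_0^T+\int_Q\Big(\nabla^2m(\nabla p,\nabla p)-\tfrac14p^2\Delta^2m\Big).$$
Hardy's inequality $\|p/\tau\|_{L^2(\Omega)}\le C\|\nabla p\|_{L^2(\Omega)}$ bounds $\|\mathcal Np(t)\|_{L^2(\Omega)}$ and the remainder terms. With
$$I_1=\int_Q\tau_\sigma^{-1/2}(\nabla\tau\cdot\nabla p)^2,\qquad I_2=\int_Q\tau_\sigma^{-5/2}|\nabla\tau|^4p^2,$$
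we obtain $\frac12I_1-\frac3{32}I_2\le C\|\xi\|^2$. On the other hand, integrating the mixed term by parts,
$$0\le\int_Q\tau_\sigma^{-1/2}\Big(\nabla\tau\cdot\nabla p-\frac{3|\nabla\tau|^2p}{4\tau_\sigma}\Big)^2\le I_1-\tfrac9{16}I_2+C\|\xi\|^2 .$$
The two inequalities imply $I_2\le C\|\xi\|^2$. Since $|\nabla\tau|=1$ near $\partial\Omega$, letting $\sigma\to0$ gives $\int_Q\tau^{-5/2}p^2\le C\|\xi\|^2$. Thus $P\colon H\to V$ is bounded. The estimate for $S$ follows by duality from $V\hookrightarrow L^q(Q)$. ∎
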